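\documentclass[11pt,oneside,leqno]{amsart}
\usepackage{amssymb}
\usepackage[a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oge}{(\mathcal O_{\gamma,\eps})}

\begin{document}
\title[Sharp penalization rates for a melting problem]{Sharp penalization rates for instantaneous boundary control of a melting problem with $BV$ data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the penalization-regularization method of Mezzan and Tber for the instantaneous boundary control of a melting process. Its solutions are shown to converge strongly, along subsequences, with no coupling between the penalty parameter $\gamma\to\infty$ and the regularization parameter $\eps\to0$. Let $\delta=\gamma^{-1}+\eps$. For a piecewise Lipschitz conductivity and bounded $BV$ data, the error in the optimal value is $O(\delta^{1/2})$. The computed temperature and solid fraction then differ from the exact state of the computed control by $O(\delta^{3/4})$ in $H^1$ and $O(\delta^{1/4})$ in $L^2$. None of these three exponents can be improved. The main tool is a $BV$ estimate for the obstacle problem that holds up to a Lipschitz boundary and does not depend on the boundary data.
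\end{abstract}
\maketitle

\section{Introduction}

In casting or thermal storage one wants to steer both the temperature of a material and the region that has melted. Mezzan and Tber \cite{MT} do this through the boundary heat flux, one time step at a time. Each step is an optimization problem in which the temperature $y$ and the solid fraction $\xi$ are complementary. They relax the constraint $y\ge0$ to $y+\eps\xi\ge0$ and add the penalty $\gamma(\xi,y+\eps\xi)$ to the cost. Their consistency theorem \cite[Theorem 4]{MT} states that if $\gamma\to\infty$ and $\gamma\eps\to0$, then a subsequence of solutions converges weakly in $H^1\times L^2\times L^2$ to a solution of the original problem. Our aim is to remove the coupling, to obtain strong convergence, and to find the order of the method.

The $\ell^1$ penalty was introduced for the control of variational inequalities by Hinterm\"uller, L\"obhard and Tber \cite{HLT}, who proved convergence to stationary points. Schiela and Wachsmuth \cite{SW} obtained rates for a different method, in which the variational inequality is replaced by a semilinear equation. Those works track the state. Here the cost also tracks the multiplier $\xi$ in $L^2$, and $\xi$ jumps across the melting front. The error therefore depends on the size of a front that moves with the control and may reach the boundary.

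Interior bounds on this size are classical. Brezis and Kinderlehrer \cite{BK} proved local $BV$ regularity of the multiplier, and Caffarelli \cite{Caf} estimated the Hausdorff measure of a nondegenerate free boundary; see \cite{CLRT} for quasilinear operators. In Lipschitz domains, Blank and LeCrone \cite{BL} proved linear stability of the contact set away from the boundary. We need a $BV$ bound up to the boundary, for mixed boundary conditions and a flux that is only square integrable. We know of no such bound, and prove one that uses no boundary condition at all (Theorem \ref{thm:BV}).

We improve the consistency theorem in three steps, on Lipschitz domains of any dimension. First, with no extra assumption on the data, subsequences converge strongly whenever $\delta=\gamma^{-1}+\eps\to0$ (Theorem \ref{thm:strong}). Second, suppose that the conductivity is piecewise Lipschitz and that the source term and the desired solid fraction are bounded $BV$ functions. Our main result, Theorem \ref{thm:rate}, shows that the optimal value and the true cost of the computed control are then accurate to order $\delta^{1/2}$. The computed temperature and solid fraction approximate the exact state of that control to orders $\delta^{3/4}$ and $\delta^{1/4}$. This requires no regularity or nondegeneracy of the front, no strict complementarity and no second-order condition. Third, Theorem \ref{thm:lower} gives matching lower bounds for the value and the states. It applies when $\gamma\eps$ is small and an optimal front crosses a previously solid region in which the desired solid fraction is $H^1$. For targets such as complete melting, the restriction on $\gamma\eps$ is not needed.

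\section{State equation}

\subsection*{Mathematical model and time discretization}
Let $\Omega\subset\R^N$, $N\ge1$, be a bounded Lipschitz domain, and let $\Gamma_D,\Gamma_C$ be disjoint measurable parts of $\partial\Omega$. The model of \cite{MT} is
\[
(\partial_t+\vec v\cdot\nabla)(y-\xi)-\nabla\cdot(\kappa\nabla y)=0,\qquad y(t_0)=0,\quad \xi(t_0)=\xi_0\in[0,1].
\]
The temperature vanishes on $\Gamma_D$, a flux $u\ge0$ acts on $\Gamma_C$, and the rest of the boundary is insulated. The $n$th implicit step of length $\tau$ along the characteristics reads
\[
y-\nabla\cdot(k\nabla y)=\xi+f,\qquad k=\tau\kappa^n,\quad f=(y^{n-1}-\xi^{n-1})\circ X^n,
\]
where $X^n(x)=x-\tau\vec v(x,t^n)$ is assumed to map $\Omega$ into itself. We fix one step and drop the index $n$. Our standing assumptions are only that $k\in L^\infty(\Omega)$, $k\ge k_0>0$ and $f\in L^2(\Omega)$.

\subsection*{Variational formulation}
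We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and add the subscript $\Gamma_C$ for $L^2(\Gamma_C)$. Further, $t^\pm=\max(\pm t,0)$, and $|Dg|$ is the total variation measure of $g$. We refer to \cite{AFP} for $BV$ functions. Set
\begin{gather*}
\V=\{\phi\in H^1(\Omega):\phi=0\text{ on }\Gamma_D\},\qquad \U=\{u\in L^2(\Gamma_C):u\ge0\},\\
\langle Ay,\phi\rangle=(y,\phi)+(k\nabla y,\nabla\phi),\qquad \langle Bu,\phi\rangle=\tau(u,\phi)_{\Gamma_C}.
\end{gather*}
The norm $\|y\|_A=\langle Ay,y\rangle^{1/2}$ is equivalent to the $H^1$ norm. As in \cite[Theorem 1]{MT}, the state of $u\in\U$ is determined by
\[
\tag{$\mathcal{CS}$} Ay=\xi+Bu+f\ \text{ in }\V',\qquad y\ge0,\quad\xi\ge0,\quad(\xi,y)=0 .
\]
We also use its classical Moreau--Yosida approximation
\begin{equation}\label{MY}
Ay^\eps_u=\xi^\eps_u+Bu+f,\qquad \xi^\eps_u=(y^\eps_u)^-/\eps,\qquad\eps>0,
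\end{equation}
which is uniquely solvable in $\V$ by strong monotonicity. The next lemma is standard.

\begin{lem}\label{lem:state}
For $u\in\U$, problem $(\mathcal{CS})$ has a unique solution $(y_u,\xi_u)\in\V\times L^2(\Omega)$. It is the strong limit of $(y_u^\eps,\xi_u^\eps)$ as $\eps\to0$, and $\|\xi_u^\eps\|,\|\xi_u\|\le\|f\|$. If $f\ge-1$, then $\xi^\eps_u,\xi_u\le1$.
\end{lem}

\begin{proof}
Testing \eqref{MY} with $\xi^\eps_u\in\V$ gives $(\xi^\eps_u+f,\xi^\eps_u)\le0$. Hence $\|\xi^\eps_u\|\le\|f\|$, and $y_u^\eps$ is bounded in $\V$. We have $y^\eps_u\ge-\eps\xi^\eps_u$ and $(\xi^\eps_u,y^\eps_u)=-\eps\|\xi^\eps_u\|^2$. Since $\V$ embeds compactly in $L^2$, every weak cluster point solves $(\mathcal{CS})$. Two solutions satisfy $\|y_1-y_2\|_A^2=-(\xi_1,y_2)-(\xi_2,y_1)\le0$, so they coincide. Moreover,
\begin{equation}\label{MYconv}
\|y^\eps_u-y_u\|_A^2=(\xi^\eps_u-\xi_u,y^\eps_u-y_u)\le\eps(\xi_u-\xi^\eps_u,\xi^\eps_u).
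\end{equation}
Thus $y_u^\eps\to y_u$ and $\|\xi^\eps_u\|\le\|\xi_u\|$, so the weak convergence of $\xi_u^\eps$ is strong.

If $f\ge-1$, test with $z=(y^\eps_u+\eps)^-$. Since $\xi^\eps_u+f\ge0$ where $z>0$, we get $-\|z\|_A^2-\eps\int z\ge0$. Hence $z=0$ and $\xi_u^\eps\le1$.
\end{proof}

The rates rest on the following estimate, which is proved in Appendix A.

\begin{thm}\label{thm:BV}
Let $G\subset\R^N$ be a bounded Lipschitz domain, and let $k\ge k_0>0$ be Lipschitz on $G$. Let $f\in BV(G)\cap L^\infty(G)$, $y\in H^1(G)$ and $\xi\in L^2(G)$ satisfy
\[
y-\nabla\cdot(k\nabla y)=\xi+f\ \text{ in }\mathcal D'(G),\qquad y\ge0,\quad\xi\ge0,\quad y\xi=0\ \text{ a.e.}
\]
Then $\xi=-f\one_{\{y=0\}}$ belongs to $BV(G)$, and
\[
|D\xi|(G)\le|Df|(G)+C\|f\|_{L^\infty(G)},
\]
where $C$ depends only on $G$ and $k$.
\end{thm}

For $f=-1$, this bounds the perimeter of the solid region in $G$ by one constant, whatever the boundary values of $y$.

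\section{Sub-optimal control problem}

Given $y_d\in H^1(\Omega)$, $\xi_d\in L^2(\Omega)$ and $\nu>0$, let
\[
J(y,\xi,u)=\tfrac12\|y-y_d\|_{H^1}^2+\tfrac12\|\xi-\xi_d\|^2+\tfrac\nu2\|u\|_{\Gamma_C}^2 .
\]
The instantaneous control problem is
\[
\tag{$\mathcal O$} \min J(y,\xi,u)\quad\text{over }\V\times L^2(\Omega)\times\U\quad\text{subject to }(\mathcal{CS}).
\]
We put $j(u)=J(y_u,\xi_u,u)$ and $m=\inf_\U j$. The infimum is attained; see \cite[Theorem 3]{MT} or Theorem \ref{thm:strong} below. The quantitative results use the following hypothesis.

\medskip\noindent
(H) \emph{Up to a null set, $\Omega$ is a finite disjoint union of Lipschitz domains on each of which $k$ is Lipschitz. The functions $f$ and $\xi_d$ belong to $BV(\Omega)\cap L^\infty(\Omega)$.}

\begin{rem}
In the dimensions $N\le2$ of \cite{MT}, the condition on $f$ propagates in time. Suppose that $\xi_0\in BV(\Omega)$, that each $\kappa^n$ is as in (H), and that each $X^n$ is bi-Lipschitz onto its image. Advance the state by $(\mathcal{CS})$ with arbitrary controls in $\U$. If $f\in BV\cap L^\infty$ and $f\ge-1$ at one step, then $\xi_u\in BV$ and $0\le\xi_u\le1$ by Theorem \ref{thm:BV} and Lemma \ref{lem:state}. Also $y_u\in H^1\cap L^\infty$ by Stampacchia's truncation argument, because $Bu$ is a bounded functional on $W^{1,4/3}(\Omega)$. Composition with $X^{n+1}$ preserves $BV\cap L^\infty$, so the next $f$ has the same two properties.
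\end{rem}

From now on, $c$ and $C$ are positive constants independent of $\gamma$ and $\eps$. For a function $g$ on $\Omega$, extended by zero, let $|g|_*=\|g\|_{L^\infty}+|Dg|(\R^N)$. Extension by zero from a Lipschitz domain $G$ adds at most $\|g\|_{L^\infty}\mathcal H^{N-1}(\partial G)$ to the variation. Applying Theorem \ref{thm:BV} on each subdomain, we therefore obtain under (H)
\begin{equation}\label{unif}
\sup_{u\in\U}|\xi_u|_*<\infty .
\end{equation}

Two lemmas turn this bound into error estimates. The first is a form of the well-known embedding $BV\cap L^\infty\subset B^{1/2}_{2,\infty}$.

\begin{lem}\label{lem:int}
Let $e\in\V$, $\eta\in L^2(\Omega)$ and $Ae=\eta$. Then $\|e\|_A\le\|\eta\|$, and
\[
|(g,\eta)|\le C|g|_*\,\|e\|_A^{1/2}\|\eta\|^{1/2}\qquad\text{whenever }|g|_*<\infty .
\]
\end{lem}

\begin{proof}
The first claim follows from $\|e\|_A^2=(\eta,e)$. For the second, we may assume $|g|_*=1$ and $\eta\ne0$. For $0<h\le1$ and a standard mollifier $\varphi_h$, set
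\[
g_h=\min\big(1,\operatorname{dist}(\cdot,\partial\Omega)/h\big)\,(g*\varphi_h)\in H^1_0(\Omega).
\]
The boundary strip of width $h$ has measure at most $Ch$. Hence $\|g-g_h\|_{L^1}\le Ch$ and $\|\nabla g_h\|_{L^1}\le C$. Also $|g_h|\le1$ and $|\nabla g_h|\le C/h$. It follows that $\|g-g_h\|^2\le Ch$ and $\|g_h\|_A^2\le C/h$, so
\[
|(g,\eta)|\le|(g-g_h,\eta)|+|\langle Ae,g_h\rangle|\le C\big(h^{1/2}\|\eta\|+h^{-1/2}\|e\|_A\big).
\]
Take $h=\|e\|_A/\|\eta\|$.
\end{proof}

Let $\mathcal F_\eps$ be the set of $(y,\xi,u)\in\V\times L^2(\Omega)\times\U$ such that
\[
Ay=\xi+Bu+f,\qquad \xi\ge0,\qquad y+\eps\xi\ge0 .
\]
To a point of $\mathcal F_\eps$ we associate the quantities
\begin{equation}\label{notation}
e=y-y_u,\qquad\eta=\xi-\xi_u=Ae,\qquad r=(\xi,y+\eps\xi),\qquad P=\|e\|_A^{1/2}\|\eta\|^{1/2}.
\end{equation}

\begin{lem}\label{lem:err}
Assume {\rm(H)}. Every $(y,\xi,u)\in\mathcal F_\eps$ with $\|u\|_{\Gamma_C}\le R$ satisfies, with $C=C(R)$,
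\begin{gather}
\|e\|_A^2+\eps\|\eta\|^2\le r-\eps(\xi_u,\eta)\le r+C\eps P,\label{err1}\\
\big|J(y,\xi,u)-j(u)-\tfrac12\|e\|_{H^1}^2-\tfrac12\|\eta\|^2\big|\le CP.\label{err2}
\end{gather}
\end{lem}

\begin{proof}
With $w=y+\eps\xi\ge0$ we have
\[
\|e\|_A^2+\eps(\eta,\xi)=(\xi-\xi_u,w-y_u)=r-(\xi,y_u)-(\xi_u,w)\le r .
\]
Substituting $\xi=\xi_u+\eta$ gives the first inequality in \eqref{err1}. The second follows from \eqref{unif} and Lemma \ref{lem:int}. The expression inside the absolute value in \eqref{err2} equals $(y_u-y_d,e)_{H^1}+(\xi_u-\xi_d,\eta)$. Its first term is bounded by $C\|e\|_A\le CP$, and Lemma \ref{lem:int} bounds the second.
\end{proof}

\section{Penalized-regularized optimal control problem}

For independent parameters $\gamma,\eps>0$, the approximation introduced in \cite{MT} is
\[
\tag{$\mathcal O_{\gamma,\eps}$}\min\ J_{\gamma,\eps}(y,\xi,u):=J(y,\xi,u)+\gamma(\xi,y+\eps\xi)\quad\text{over }\mathcal F_\eps .
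\]
We denote its value by $m_{\gamma,\eps}$ and put $\delta=\gamma^{-1}+\eps$. A solution means a global minimizer.

\subsection*{Solvability and strong consistency}
The condition $\gamma\eps\to0$ arises in \cite{MT} from comparison with $(y_u,\xi_u,u)$, whose penalty is $\gamma\eps\|\xi_u\|^2$. We compare with $(y^\eps_u,\xi^\eps_u,u)$ instead. Since $y_u^\eps+\eps\xi_u^\eps=(y_u^\eps)^+$, this point lies in $\mathcal F_\eps$ and has zero penalty. Thus
\begin{equation}\label{recovery}
m_{\gamma,\eps}\le J(y^\eps_u,\xi^\eps_u,u)\qquad\text{for all }u\in\U .
\end{equation}

\begin{thm}\label{thm:strong}
Problem $\Oge$ has a solution, and its solutions are bounded independently of $\gamma$ and $\eps$. Let $\gamma_i\to\infty$ and $\eps_i\to0$, and let $(y_i,\xi_i,u_i)$ be corresponding solutions. Then $m_{\gamma_i,\eps_i}\to m$. Every subsequence has a further subsequence converging strongly in $\V\times L^2(\Omega)\times L^2(\Gamma_C)$ to a solution of $(\mathcal O)$.
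\end{thm}

\begin{proof}
The set $\mathcal F_\eps$ is nonempty, closed and convex, and on it $J_{\gamma,\eps}\ge J$ is coercive. The term $(\xi,y)$ is weakly sequentially continuous by compact embedding. The direct method gives existence, and \eqref{recovery} with $u=0$ gives the uniform bound.

By \eqref{recovery} and Lemma \ref{lem:state}, $\limsup m_{\gamma_i,\eps_i}\le m$. Let $(y,\xi,u)$ be the weak limit of a subsequence. Since $y_i\ge-\eps_i\xi_i$ and $0\le(\xi_i,y_i+\eps_i\xi_i)\le C/\gamma_i$, the limit is feasible for $(\mathcal O)$. Along the subsequence,
\[
m\le J(y,\xi,u)\le\liminf J(y_i,\xi_i,u_i)\le\limsup J(y_i,\xi_i,u_i)\le\limsup m_{\gamma_i,\eps_i}\le m .
\]
So the limit is optimal, and both $J(y_i,\xi_i,u_i)$ and $m_{\gamma_i,\eps_i}$ tend to $m$. As $2J$ is a squared Hilbert distance to $(y_d,\xi_d,0)$, the convergence is strong. The argument applies to every subsequence, so the whole sequence of values converges.
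\end{proof}

\subsection*{Convergence rates}

\begin{thm}\label{thm:rate}
Assume {\rm(H)}. For all $\gamma\ge1$ and $0<\eps\le1$, every solution $(y,\xi,u)$ of $\Oge$ satisfies
\begin{gather}
|m_{\gamma,\eps}-m|\le C\delta^{1/2},\qquad 0\le j(u)-m\le C\delta^{1/2},\label{rate1}\\
\|y-y_u\|_{H^1}\le C\delta^{3/4},\qquad\|\xi-\xi_u\|\le C\delta^{1/4},\qquad(\xi,y+\eps\xi)\le C\delta^{1/2}/\gamma .\label{rate2}
\end{gather}
The estimates \eqref{rate2} also hold for every local minimizer with $\|u\|_{\Gamma_C}\le R$, with $C=C(R)$.
\end{thm}

\begin{proof}
Fix $u\in\U$ with $\|u\|_{\Gamma_C}\le R$. First apply Lemma \ref{lem:err} to $(y^\eps_u,\xi^\eps_u,u)$, for which $r=0$. It gives $2\eps^{1/2}P^2\le\|e\|_A^2+\eps\|\eta\|^2\le C\eps P$. Hence $P\le C\eps^{1/2}$, and therefore
\begin{equation}\label{MYrate}
\|y^\eps_u-y_u\|_A\le C\eps^{3/4},\qquad\|\xi^\eps_u-\xi_u\|\le C\eps^{1/4},\qquad J(y^\eps_u,\xi^\eps_u,u)\le j(u)+C\eps^{1/2}.
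\end{equation}

Now let $(y,\xi,u)$ be a local minimizer, and let \eqref{notation} refer to this point. On $\mathcal F_\eps$ we have $(\xi,y)=\|y\|_A^2-\langle Bu+f,y\rangle$, so the problem is convex when $u$ is frozen. Thus $(y,\xi)$ is a global minimizer for this $u$, and \eqref{MYrate} gives $J_{\gamma,\eps}(y,\xi,u)\le j(u)+C\eps^{1/2}$. By \eqref{err2},
\[
\tfrac12\|\eta\|^2+\gamma r\le C(P+\delta^{1/2}).
\]
Since $\delta^{-1}\le\gamma$ and $\eps\le\delta$, inequality \eqref{err1} gives $\delta^{-1}\|e\|_A^2\le\gamma r+CP$. Consequently
\[
Q:=\delta^{-1}\|e\|_A^2+\|\eta\|^2+\gamma r\le C(P+\delta^{1/2}).
\]
On the other hand, $2P^2\le\delta^{1/2}Q$. Young's inequality yields $Q\le C\delta^{1/2}$ and $P\le C\delta^{1/2}$. This proves \eqref{rate2}.

For a solution, $R$ can be fixed by Theorem \ref{thm:strong}. We use \eqref{err2} for a lower bound on $m_{\gamma,\eps}$, and \eqref{recovery} and \eqref{MYrate} at an optimal control of $(\mathcal O)$ for an upper bound:
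\[
m-C\delta^{1/2}\le j(u)-C\delta^{1/2}\le m_{\gamma,\eps}\le m+C\eps^{1/2}.
\]
This proves \eqref{rate1}.
\end{proof}

\subsection*{Sharpness of the rates}
The lower bounds use the following condition. It says that an optimal front crosses a ball that was solid before the step and in which the target has no jump.

\medskip\noindent
(F) \emph{We have $f\ge-1$ in $\Omega$. There are a solution $(y_*,\xi_*,u_*)$ of $(\mathcal O)$ and an open ball $D\subset\Omega$ such that $f=-1$ in $D$, $\xi_d\in H^1(D)$, and $\xi_*$ is not a.e.\ constant in $D$.}

\begin{thm}\label{thm:lower}
Assume {\rm(H)} and {\rm(F)}. There are $c,c_0,\delta_0>0$ with the following property. Suppose that $\delta\le\delta_0$, and that either $\gamma\eps\le c_0$ or $\xi_d\in\V$. Then every solution $(y,\xi,u)$ of $\Oge$ satisfies
\[
m-m_{\gamma,\eps}\ge c\delta^{1/2},\qquad\|y-y_u\|_{H^1}\ge c\delta^{3/4},\qquad\|\xi-\xi_u\|\ge c\delta^{1/4}.
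\]
In the case $\gamma\eps\le c_0$, we also have $(\xi,y+\eps\xi)\ge c\gamma^{-3/2}$.
\end{thm}

\begin{proof}
We lower the cost by smearing the front inside $D$. By Theorem \ref{thm:BV}, $\xi_*\in\{0,1\}$ a.e.\ in $D$. Choose concentric balls $D_1\Subset D_2\Subset D$ such that $\xi_*$ is not constant in $D_1$.

\emph{Step 1: a competitor.} Let $\sigma\in\{0,1/(4\gamma)\}$, $\lambda=\sigma+\eps\le\delta$ and $s=\sigma\one_{D_2}$. Let $\tilde y\in\V$ solve the strongly monotone equation
\[
A\tilde y=\tilde\xi+Bu_*+f,\qquad\tilde\xi=\frac{(s-\tilde y)^+}{s+\eps}.
\]
This combines \eqref{MY} with the regularized Heaviside function of \cite[Appendix A]{MT}. Testing with $(\tilde y+\eps)^-$ as in Lemma \ref{lem:state} gives $0\le\tilde\xi\le1$. Where $\tilde\xi>0$ we have $\tilde y+\eps\tilde\xi=s(1-\tilde\xi)$, and elsewhere $\tilde y\ge s$. Thus $(\tilde y,\tilde\xi,u_*)\in\mathcal F_\eps$. In Steps 1--4, the notation \eqref{notation} refers to this point. We have
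\[
r=\sigma I,\qquad\text{where } I=\int_{D_2}\tilde\xi(1-\tilde\xi).
\]
In $D$, the identity $\tilde\xi(1-\tilde\xi)+\eta^2=(1-2\xi_*)\eta$ holds. Apply Lemma \ref{lem:int} with $g=(1-2\xi_*)\one_{D_2}$, and use $|\eta|\le1$, to get
\begin{equation}\label{IP}
I+\int_{D_2}\eta^2\le CP\le C\|e\|_A^{1/2}.
\end{equation}
By \eqref{err1}, $\|e\|_A^2\le C\lambda\|e\|_A^{1/2}$. Hence
\begin{equation}\label{crude}
\|e\|_A\le C\lambda^{2/3},\qquad\int_{D_2}\eta^2\le C\lambda^{1/3}.
\end{equation}

\emph{Step 2: the size of the transition layer.} Take $\zeta\in C_c^\infty(D_2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $D_1$. We have $\tilde\xi\in H^1(D_2)$. On $D_2\cap\{\tilde\xi>0\}$, we have $\nabla\tilde y=-\lambda\nabla\tilde\xi$ and $\tilde y\le\sigma$. Testing the equation with $\zeta^2\tilde\xi$ gives
\[
\lambda\int k\nabla\tilde\xi\cdot\nabla(\zeta^2\tilde\xi)=\int\zeta^2\tilde\xi\,(1-\tilde\xi+\tilde y)\le I+C\lambda .
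\]
By Young's inequality, $\lambda\int_{D_1}|\nabla\tilde\xi|^2\le C(I+\lambda)$.

We now use the Modica--Mortola argument \cite{Mod}. Let $W(t)=\int_0^t\sqrt{a(1-a)}\,da$. By \eqref{crude}, $W(\tilde\xi)$ tends in $L^1(D_1)$ to the nonconstant function $W(1)\xi_*$ as $\lambda\to0$. For small $\lambda$, the Poincar\'e and Cauchy--Schwarz inequalities give
\[
c\le\Big(\int_{D_1}|\nabla W(\tilde\xi)|\Big)^2\le I\int_{D_1}|\nabla\tilde\xi|^2\le C\,\frac{I(I+\lambda)}{\lambda}.
\]
Therefore, if $\delta_0$ is small,
\begin{equation}\label{Ilow}
I\ge c\lambda^{1/2}.
\end{equation}

\emph{Step 3: the choice $\sigma=1/(4\gamma)$.} Here $\gamma r=I/4$ and $\lambda\ge\delta/4$. Take $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and $\chi=1$ on $D_2$. Since $\xi_*^2=\xi_*$ in $D$ and $\chi(\frac12-\xi_d)\in\V$,
\begin{align*}
\tfrac12\int\chi\big[(\tilde\xi-\xi_d)^2-(\xi_*-\xi_d)^2\big]
&=-\tfrac12\int\chi\,\tilde\xi(1-\tilde\xi)+\big\langle Ae,\chi(\tfrac12-\xi_d)\big\rangle\\
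&\le-\tfrac12I+C\delta^{2/3}.
\end{align*}

For the part weighted by $1-\chi$, put $v=\tilde y-y^\eps_{u_*}$ and $\mu=\tilde\xi-\xi^\eps_{u_*}=Av$. By \eqref{MYrate} and \eqref{crude}, $\|v\|_A\le C\delta^{2/3}$. Outside $D_2$, both solid fractions are the same nonincreasing function of the temperature, so $\mu\operatorname{sign}v=-|\mu|$ there. Test $Av=\mu$ with $(1-\chi)\max(-1,\min(1,v/t))$. All terms on the left are nonnegative except the one containing $\nabla\chi$. Letting $t\downarrow0$, we obtain
\[
\int(1-\chi)|\mu|\le C\|v\|_A\le C\delta^{2/3}.
\]
So $\tilde\xi$ may be replaced by $\xi^\eps_{u_*}$ in this part, at a cost $C\delta^{2/3}$. Lemma \ref{lem:int} with $g=(1-\chi)(\xi_*-\xi_d)$ and \eqref{MYrate} then give
\[
\tfrac12\int(1-\chi)\big[(\tilde\xi-\xi_d)^2-(\xi_*-\xi_d)^2\big]\le C\delta^{2/3}+C\eps^{1/2}.
\]
The temperature term of $J$ changes by at most $C\|e\|_A$. Adding the contributions and using \eqref{Ilow}, we find for small $\delta_0$
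\begin{equation}\label{gap}
m-m_{\gamma,\eps}\ge\tfrac14I-C\delta^{2/3}-C\eps^{1/2}\ge c\delta^{1/2}-C\eps^{1/2}.
\end{equation}
If $\gamma\eps\le c_0$, then $\eps\le c_0\delta$. For small $c_0$, the bound on the value follows.

\emph{Step 4: the choice $\sigma=0$.} Suppose that $\xi_d\in\V$. Now $r=0$, and $P\ge c\eps^{1/2}$ by \eqref{IP} and \eqref{Ilow}. From \eqref{err1},
\[
(\xi_*,\eta)+\tfrac12\|\eta\|^2\le-\eps^{-1}\|e\|_A^2-\tfrac12\|\eta\|^2\le-\eps^{-1/2}P^2\le-c\eps^{1/2}.
\]
The other terms of $J(\tilde y,\tilde\xi,u_*)-m$, including $-(\xi_d,\eta)=-\langle Ae,\xi_d\rangle$, are bounded by $C\|e\|_A\le C\eps^{3/4}$. Hence $m-m_{\gamma,\eps}\ge c\eps^{1/2}$ for small $\delta_0$. Adding a large multiple of this inequality to \eqref{gap} gives $m-m_{\gamma,\eps}\ge c\delta^{1/2}$, with no restriction on $\gamma\eps$.

\emph{Step 5: the remaining bounds.} Let \eqref{notation} now refer to a solution of $\Oge$. By \eqref{err2},
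\[
m-CP\le j(u)-CP\le m_{\gamma,\eps}\le m-c\delta^{1/2}.
\]
So $\|e\|_A\|\eta\|=P^2\ge c\delta$. The upper bound in \eqref{rate2} for either factor gives the lower bound for the other.

Finally, let $\gamma\eps\le c_0$ and $K>1$. By \eqref{rate1} with $K\gamma$ in place of $\gamma$,
\[
m-C(K^{-1}+c_0)^{1/2}\gamma^{-1/2}\le m_{K\gamma,\eps}\le m_{\gamma,\eps}+K\gamma r\le m-c\gamma^{-1/2}+K\gamma r .
\]
Fixing $K$ large and decreasing $c_0$ gives $r\ge c\gamma^{-3/2}$.
\end{proof}

\section{An example}

We check that (F) holds in the simplest melting task. Let $\kappa$ be constant, and let $\Gamma_C$ contain a nonempty relatively open part of $\partial\Omega$. Consider the first step from a solid body, so that $f=-1$, with the target $y_d=\xi_d=0$. Then (H) holds, $\xi_d\in\V$ and $\xi_u\in\{0,1\}$. Hence
\[
j(u)=\tfrac12\|y_u\|_{H^1}^2+\tfrac12\int\xi_u+\tfrac\nu2\|u\|_{\Gamma_C}^2,\qquad j(0)=\tfrac12|\Omega| .
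\]
Fix $\phi\in\V$ with $0\le\phi\le1$ and $\int_{\Gamma_C}\phi>0$. Testing $(\mathcal{CS})$ with $y_u$ and with $\phi$ gives
\begin{equation}\label{ex}
\|y_u\|_A^2+\int y_u=\langle Bu,y_u\rangle,\qquad\int(1-\xi_u)\phi=\langle Bu,\phi\rangle-\langle Ay_u,\phi\rangle .
\end{equation}

Take the constant control $u=t>0$. The first identity yields $\|y_t\|_A\le Ct$ and $\int y_t\le Ct^2$, so $y_t/t\rightharpoonup0$ in $\V$ as $t\to0$. The second then yields $\int(1-\xi_t)\ge ct$. Thus $j(t)\le j(0)-ct+Ct^2<j(0)$ for small $t$, and an optimal solid fraction cannot be identically $1$.

Since $m\le j(0)$, both $\|y_*\|_{H^1}^2$ and $\nu\|u_*\|_{\Gamma_C}^2$ are at most $|\Omega|$. If $\xi_*\equiv0$, the second identity in \eqref{ex} and $y_*\ge0$ give $\int\phi\le C\tau(1+\nu^{-1/2})$, with $C$ independent of $\tau$ and $\nu$. This is impossible for small $\tau$. As $\Omega$ is connected, $\xi_*$ is then nonconstant in some ball.

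Hence, for every $\nu>0$ and every sufficiently small fixed time step, the solutions of $\Oge$ satisfy
\[
m-m_{\gamma,\eps}\asymp\delta^{1/2},\qquad\|y-y_u\|_{H^1}\asymp\delta^{3/4},\qquad\|\xi-\xi_u\|\asymp\delta^{1/4}
\]
along every path with $\gamma\to\infty$ and $\eps\to0$.

\begin{rem}
Under (H) and (F), these three orders cannot be improved by taking $\eps$ much smaller than $1/\gamma$, for instance $\eps\approx\gamma^{-4}$ as in the computations of \cite{MT}. The choice $\eps=1/\gamma$, which \cite[Theorem 4]{MT} excludes, already achieves them. We do not claim that the bound on $j(u)-m$ is sharp. If $j-m$ grows quadratically with the distance to the set of optimal controls, then \eqref{rate1} bounds that distance by $C\delta^{1/4}$. Without such a condition we prove only convergence of the controls. All constants refer to a fixed time step.
\end{rem}

\appendix
\section{Proof of Theorem \ref{thm:BV}}

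Write $Ly=y-\nabla\cdot(k\nabla y)$, and let $\BB(x,R)$ denote an open ball. In both appendices, constants depend only on $G$ and $k$.

By interior regularity \cite[Theorem 8.8]{GT}, $y\in H^2_{\rm loc}(G)$, so $Ly=0$ a.e.\ on $\{y=0\}$. Thus $\xi=-f\one_{\{y=0\}}$ and $Ly=f\one_{\{y>0\}}$. By homogeneity we may assume $\|f\|_{L^\infty}=1$. Then $|Ly|\le1$, and Lemma \ref{lem:harnack} of Appendix B applies. In particular, $y\in C^1(G)$. Put
\[
g=|D^2y|+|\nabla y| .
\]
We start with an interior estimate in the manner of Brezis and Kinderlehrer \cite{BK}.

\begin{lem}\label{lem:local}
We have $\xi\in BV_{\rm loc}(G)$. For every Lipschitz $\phi:G\to[0,1]$ with compact support,
\[
\int\phi\,d|D\xi|\le|Df|(G)+C\int_G(\phi+|\nabla\phi|)\,g .
\]
\end{lem}

\begin{proof}
Let $w=w^\eps\in y+H^1_0(G)$ solve $Lw=\xi^\eps+f$ with $\xi^\eps=w^-/\eps$. Inequality \eqref{MYconv} holds for this problem too. It gives $\|\xi^\eps\|_{L^2(G)}\le\|\xi\|_{L^2(G)}$ and $w^\eps\to y$ in $H^1(G)$. Hence $\xi^\eps\to\xi$ in $L^2(G)$, and $w^\eps\to y$ in $H^2_{\rm loc}(G)$.

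For $t>0$, let $Z=\nabla w/(t^2+|\nabla w|^2)^{1/2}\in H^1_{\rm loc}(G)$. With summation over repeated indices,
\[
|Z|\le1,\qquad|\nabla w||DZ|\le|D^2w|,\qquad\partial_{ij}w\,\partial_jZ_i\ge0 .
\]
The last inequality follows from the convexity of $p\mapsto(t^2+|p|^2)^{1/2}$. Multiply the equation by $\nabla\cdot(\phi Z)$. We use the identity $\int(\nabla\cdot X)(\nabla\cdot Y)=\int\partial_iX_j\,\partial_jY_i$, valid for $H^1_{\rm loc}$ fields when one has compact support. This gives
\begin{align*}
-\int\phi\,\nabla\xi^\eps\cdot Z
&=-\int f\,\nabla\cdot(\phi Z)-\int\phi\,\nabla w\cdot Z\\
&\qquad-\int(k\,\partial_{ij}w+\partial_ik\,\partial_jw)(\phi\,\partial_jZ_i+Z_i\,\partial_j\phi)\\
&\le|Df|(G)+C\int(\phi+|\nabla\phi|)(|D^2w|+|\nabla w|).
\end{align*}
Since $\nabla\xi^\eps=-\eps^{-1}\one_{\{w<0\}}\nabla w$, the left side tends to $\int\phi|\nabla\xi^\eps|$ as $t\to0$. Now let $\eps\to0$ and use lower semicontinuity of the variation.
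\end{proof}

The measure $|D\xi|$ is carried by the relatively closed set $\{y=0\}$. We may therefore cut off wherever $y$ is large compared with the squared distance to $\partial G$. The next lemma bounds the cost of doing so. It plays the role of the bound on the boundary measure of a sawtooth region in harmonic analysis.

Fix a boundary point and move it to the origin. After a rotation, $G$ coincides in some ball $\BB(0,R_0)$ with $\{\rho>0\}$, where $\rho(x)=x_N-\psi(x')$. Here $\psi$ is a compactly supported function on $\R^{N-1}$ with Lipschitz constant at most $\Lambda$, and $\Lambda\ge1$. Set
\[
x^t=(x',\psi(x')+t),\qquad T=\{x^t:|x'|<t_1,\ 0<t<t_1\},\qquad q=y/\rho^2 .
\]
We take $t_1$ so small, in terms of $R_0$ and $\Lambda$, that all balls below lie in $\BB(0,R_0)$. For $N=1$ the variable $x'$ is absent.

\begin{lem}\label{lem:pack}
There are $M,C>0$, independent of $y$, such that the set $E=\{x\in T:M\le q(x)<4M\}$ satisfies $\int_E\rho^{-1}\le C$.
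\end{lem}

\begin{proof}
Let $\theta\in(0,1)$. Call $(x',t)$ \emph{flat} if some affine function $\ell$ satisfies
\begin{equation}\label{flat}
|\nabla\ell|\le\Lambda,\qquad|\psi(z')-\ell(z')|\le\theta t/4\quad\text{for }|z'-x'|<2t .
\end{equation}
For $N=1$ every $t$ is flat.

Suppose that $x^t\in T$ and that $(x',t)$ is flat. The point $p=x^{\theta t}$ lies in the half-space $H=\{z:z_N>\ell(z')+\theta t/4\}$, at distance at least $\theta t/(4\Lambda)$ from $\partial H$. Let $\omega$ be the inner unit normal of $H$, and put
\[
z=p+\frac t2\,\omega,\qquad R=\frac t2+\frac{\theta t}{4\Lambda}.
\]
Then $\BB(z,R)\subset H\cap\BB(p,2t)\subset G$, so \eqref{hopf} gives $y(p)\ge c\theta y(z)-Ct^2$.

Join $z$ to $x^t$ by the curve that is a segment in the coordinates $(x',\rho)$. Its length is at most $Ct$, and $\rho\ge t/2$ along it. Applying \eqref{harnack} a bounded number of times gives $y(x^t)\le C(y(z)+t^2)$. Hence
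\[
y(x^{\theta t})\ge c_1\theta\,y(x^t)-C_1t^2,
\]
with $c_1$ and $C_1$ \emph{independent of $\theta$}. Fix $\theta=\min(1/2,c_1/5)$ and $M=C_1/\theta^2$. Dividing by $(\theta t)^2$, we obtain
\begin{equation}\label{growth}
(x',t)\text{ flat and }q(x^t)\ge M\quad\Longrightarrow\quad q(x^{\theta t})\ge4q(x^t).
\end{equation}

Fix $|x'|<t_1$ and $t\in[\theta t_1,t_1)$. Suppose that $x^{\theta^it}$ and $x^{\theta^lt}$ both lie in $E$, with $i<l$. By \eqref{growth}, some pair $(x',\theta^jt)$ with $i\le j<l$ is not flat. Therefore
\[
\#\{j\ge0:x^{\theta^jt}\in E\}\le1+\#\{j\ge0:(x',\theta^jt)\text{ is not flat}\}.
\]
Integrate with respect to $dx'\,dt/t$. The map $(x',t)\mapsto x^t$ preserves measure, so the left side gives $\int_E\rho^{-1}$. The integral of the right side is finite by Lemma \ref{lem:flat}, and it does not depend on $y$.
\end{proof}

We can now complete the proof of the theorem. Let $T'$ be defined as $T$, with $t_1/2$ in place of $t_1$, and put $S=T'\cap\{q\le3M\}$. For $x\in S$, apply \eqref{harnack} with $R=\rho(x)/(2+2\Lambda)$. The ball $\BB(x,R)$ lies in $T$, and on it
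\[
\tfrac12\rho(x)\le\rho\le2\rho(x),\qquad|\nabla q|\le C/\rho(x),\qquad\text{while}\quad\int_{\BB(x,R)}g\le C\rho(x)^N .
\]
Choose a constant $b\le1/(10+10\Lambda)$ so small that $|q-q(x)|<M$ on $\BB_x=\BB(x,b\rho(x))$.

Let $F\subset S$ be measurable. By Vitali's lemma, there are disjoint balls $\BB_{x_i}$ with $x_i\in F$ whose fivefold dilates cover $F$. For $\alpha\in\{0,1\}$ it follows that
\[
\int_Fg\,\rho^{-\alpha}\le C\sum_i\rho(x_i)^{N-\alpha}\le C\int_{\bigcup_i\BB_{x_i}}\rho^{-\alpha}.
\]
We use this for $S$, for $F_1=S\cap\{q\ge2M\}$ and for $F_2=S\cap\{h\le\rho\le2h\}$. The unions of balls lie in $T$, in $E$ and in $T\cap\{h/2\le\rho\le4h\}$, respectively. By Lemma \ref{lem:pack},
\begin{equation}\label{three}
\int_Sg+\int_{F_1}\frac g\rho+\int_{F_2}\frac g\rho\le C\qquad\text{for all }h>0 .
\end{equation}

Cover $\partial G$ by finitely many charts as above, indexed by $l\ge1$. Choose a smooth partition of unity $(\zeta_l)_{l\ge0}$ on $\overline G$ with $\zeta_0\in C_c^\infty(G)$. For $l\ge1$, we require that $\zeta_l$ be supported in the ball of the $l$th chart and that $G\cap\operatorname{supp}\zeta_l\subset T_l'$. With $\Theta(a)=\min(1,(3-a)^+)$, set
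\[
\phi_0=\zeta_0\,\Theta(y),\qquad\phi_l=\zeta_l\,\Theta(q_l/M_l)\,\min\big(1,(\rho_l/h-1)^+\big),\qquad\phi^h=\sum_{l\ge0}\phi_l .
\]
The function $\phi^h$ is Lipschitz, has compact support in $G$ and takes values in $[0,1]$. On $\{y=0\}$ it increases to $1$ as $h\downarrow0$.

On the support of $\phi_0$ we have $y\le3$. Cover this support by a bounded number of balls of fixed radius centered in it. Then \eqref{harnack} gives $\int(\phi_0+|\nabla\phi_0|)g\le C$. For $l\ge1$, in the notation of the $l$th chart,
\[
\phi_l+|\nabla\phi_l|\le C\big(\one_S+\rho^{-1}\one_{F_1}+\rho^{-1}\one_{F_2}\big)\quad\text{a.e.}
\]
Lemma \ref{lem:local} and \eqref{three} now give $\int\phi^h\,d|D\xi|\le|Df|(G)+C$. Since $|D\xi|$ is carried by $\{y=0\}$, the theorem follows by monotone convergence. \qed

\section{Harnack estimates and flatness of Lipschitz graphs}

We record the classical tools used above. The first lemma combines Harnack's inequality with a quantitative form of Hopf's lemma.

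\begin{lem}\label{lem:harnack}
Let $G$ and $k$ be as in Theorem \ref{thm:BV}. Let $y\in H^1(G)$ satisfy $y\ge0$ and $|Ly|\le1$. Then $y\in C^1(G)\cap H^2_{\rm loc}(G)$. If $\BB(x,2R)\subset G$, then
\begin{equation}\label{harnack}
\sup_{\BB(x,R)}(y+R|\nabla y|)+R^{2-N}\int_{\BB(x,R)}|D^2y|\le C\big(y(x)+R^2\big).
\end{equation}
If $x\in\BB(z,R)\subset G$, then
\begin{equation}\label{hopf}
y(x)\ge c\,\frac{R-|x-z|}{R}\,y(z)-CR^2 .
\end{equation}
\end{lem}

\begin{proof}
The inhomogeneous Harnack inequality \cite[Theorems 8.17 and 8.18]{GT} gives $y\le C(y(x)+R^2)$ on $\BB(x,3R/2)$. Interior $W^{2,p}$ regularity with $p>N$ \cite[Chapter 9, in particular Theorem 9.11]{GT} and Sobolev embedding then give \eqref{harnack}. The constants are uniform under scaling because $R\le\operatorname{diam}G$.

For \eqref{hopf}, let $a\ge0$ be the minimum of $y$ on the closure of $\BB(z,R/4)$. Applying \eqref{harnack} with radius $R/3$ at a minimum point gives $a\ge cy(z)-CR^2$. This settles the case $|x-z|\le R/4$. On the annulus $R/4<|x-z|<R$, let
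\[
w(x)=\exp(-\alpha|x-z|^2/R^2)-\exp(-\alpha).
\]
For a large fixed $\alpha$, we have $Lw\le-c/R^2$ and $c(R-|x-z|)/R\le w\le1$. For a large fixed $K$, the function $\underline y=(a+KR^2)w-KR^2$ thus satisfies $L\underline y\le-1\le Ly$. Moreover $\underline y\le y$ on both boundary spheres. The weak maximum principle gives $y\ge aw-KR^2$, which proves \eqref{hopf}.
\end{proof}

The second lemma is a weak form of Dorronsoro's theorem \cite{Dor}. We include a short proof.

\begin{lem}\label{lem:flat}
Let $N\ge2$, and let $\psi$, $\Lambda$ and $\theta$ be as in Appendix A. The set $\mathcal N\subset\R^{N-1}\times(0,\infty)$ of pairs that are not flat in the sense of \eqref{flat} satisfies $\iint_{\mathcal N}dx'\,dt/t<\infty$.
\end{lem}

\begin{proof}
Let $\varphi$ be a radial mollifier supported in the unit ball of $\R^{N-1}$. Put $\beta=\theta/(16\Lambda)$ and $\psi_t=\psi*\varphi_{\beta t}$. Then $|\psi-\psi_t*\varphi_{\beta t}|\le\theta t/8$. Let $\ell$ be the first-order Taylor polynomial of $\psi_t*\varphi_{\beta t}$ at $x'$, so that $|\nabla\ell|\le\Lambda$. By Taylor's formula and the Cauchy--Schwarz inequality,
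\[
\sup_{|z'-x'|<2t}|\psi-\ell|\le\frac{\theta t}8+Ct^2\Big(t^{1-N}\int_{|z'-x'|<3t}|D^2\psi_t|^2\,dz'\Big)^{1/2}.
\]
Hence $\one_{\mathcal N}(x',t)\le Ct^{3-N}\int_{|z'-x'|<3t}|D^2\psi_t|^2\,dz'$. By the theorems of Fubini and Plancherel,
\[
\iint_{\mathcal N}\frac{dx'\,dt}t\le C\int_0^\infty t\,\|D^2\psi_t\|_{L^2}^2\,dt\le C\|\nabla\psi\|_{L^2}^2 .
\]
The last step uses $\int_0^\infty t|\omega|^4|\hat\varphi(\beta t\omega)|^2\,dt=C|\omega|^2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{BL} I. Blank and J. LeCrone, Perturbed obstacle problems in Lipschitz domains: linear stability and non-degeneracy in measure, arXiv:1808.05257.
\bibitem{BK} H. Brezis and D. Kinderlehrer, The smoothness of solutions to nonlinear variational inequalities, Indiana Univ. Math. J., 23 (1974), 831--844.
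\bibitem{Caf} L. A. Caffarelli, A remark on the Hausdorff measure of a free boundary, and the convergence of coincidence sets, Boll. Un. Mat. Ital. A (5), 18 (1981), 109--113.
\bibitem{CLRT} S. Challal, A. Lyaghfouri, J. F. Rodrigues and R. Teymurazyan, On the regularity of the free boundary for quasilinear obstacle problems, Interfaces Free Bound., 16 (2014), 359--394.
\bibitem{Dor} J. R. Dorronsoro, A characterization of potential spaces, Proc. Amer. Math. Soc., 95 (1985), 21--31.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{HLT} M. Hinterm\"uller, C. L\"obhard and M. H. Tber, An $\ell^1$-penalty scheme for the optimal control of elliptic variational inequalities, in: \emph{Numerical Analysis and Optimization}, Springer, 2015; Preprint 2014-24, Humboldt-Universit\"at zu Berlin.
\bibitem{MT} Y. Mezzan and M. H. Tber, An instantaneous semi-Lagrangian approach for boundary control of a melting problem, arXiv:2002.09177.
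\bibitem{Mod} L. Modica, The gradient theory of phase transitions and the minimal interface criterion, Arch. Rational Mech. Anal., 98 (1987), 123--142.
\bibitem{SW} A. Schiela and D. Wachsmuth, Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints, ESAIM Math. Model. Numer. Anal., 47 (2013), 771--787.
\end{thebibliography}

\end{document}
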